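# The Minimax Regret of Every Batch Schedule in Finite-Action Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear contextual bandits with $K$ actions, $d$-dimensional contexts fixed by an oblivious adversary, and rewards released in batches. For $T\ge d^2$ rounds and $M$ batches, Han et al. (2020) proved a regret bound of $\tilde O(\sqrt{dT}+dT/M)$, which exceeds their lower bound by up to $\sqrt d$ and logarithmic factors. We determine the minimax regret up to universal constants, separately for every batch schedule. If $B_{(1)}\ge B_{(2)}\ge\cdots$ are the batch lengths and $\ell=\min\{d,\log_2K\}$, the minimax regret is of order

$$
\sqrt{dT\,\ell\,\log\Big(e+\min\Big\{\frac{T}{d\ell},\frac{KT}{d^2}\Big\}\Big)}\;+\;\Big(\sum_{i\le d}B_{(i)}^2\Big)^{1/2}.
$$

This holds for all $d,K\ge2$ and $T\ge d^2$, and a polynomial-time algorithm attains it. The price of batching is therefore the Euclidean norm of the $d$ largest batch lengths, with no logarithm and no dependence on $K$. The result also closes the iterated-logarithm gap in the fully online problem. We further show that choosing batch lengths adaptively gains at most a constant factor, and we extend the characterization to all shorter horizons with a loss of at most $O(\log K)$.

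## 1 Introduction

Hospitals, retailers and online platforms tailor their decisions to individuals and learn from the outcomes. Contextual bandits are the standard model for this task. In the usual formulation each outcome is known before the next individual arrives. In practice outcomes come in bulk, when a trial cohort is evaluated or a campaign closes.

The calendar on which they come is often outside the decision maker's control. Cohorts differ in size, and one holiday campaign may reach more customers than many ordinary ones together. A guarantee for $M$ equal batches says little about such a calendar. We therefore ask what a *given* schedule costs when the contexts are arbitrary. The answer also identifies the best schedule and the number of batches it needs.

### 1.1 Related Prior Work

Batch constraints in multi-armed bandits were studied by Perchet et al. (2016) and Gao et al. (2019). Han et al. (2020) introduced the linear contextual model considered here. For adversarial contexts, $K=O(\mathsf{poly}(d))$ and $T\ge d^2$, their Theorem 1 bounds the minimax regret with $M$ batches by

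$$
\Omega\Big(\sqrt{dT}+\frac TM\sqrt{\min\{d,M\}}\Big)
\quad\text{and}\quad
O\Big(\sqrt{\log(KT)}\,\log T\,\Big(\sqrt{dT}+\frac{dT}M\Big)\Big).\tag{1}
$$

For unequal batches their analysis gives $\tilde O(\sqrt{dT}+dB_{\max})$, where $B_{\max}$ is the largest length. Chan et al. (2021) also pay the dimension times the batch length for arbitrary contexts. Far less adaptivity suffices if the contexts are i.i.d., or if the learner may end a batch in response to the contexts it sees (Ruan et al., 2021; Zhang et al., 2021).

Without batches, Auer (2002) and Chu et al. (2011) obtained regret $O(\sqrt{dT\log^3(KT)})$. Li et al. (2019) improved this to $\sqrt{dT\log T\log K}\cdot\mathsf{poly}(\log\log KT)$ and gave the lower bound $\Omega(\sqrt{dT\log K\log(T/d)})$. For parameters in the unit ball, that lower bound cannot hold over its whole stated range. At $K=2$ and $T=d^2$ it would exceed the dimension-free rate $O(\sqrt K\,T^{3/4})$ (Abe et al., 2003; Foster and Rakhlin, 2020). We therefore prove our lower bound from scratch. Jin (2026) showed that adaptive adversaries force a polynomial dependence on $K$ when $K\le d$, so obliviousness is essential to the rates above.

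### 1.2 Our Contributions and Related Work

First, we find the minimax regret of every grid up to universal constants (Theorem 1). On the uniform grid, this removes the factor $\sqrt d$ and all logarithms from the batch term of the upper bound in (1). On other grids the gain can be as large as $d$.

Second, we find the exact order of the fully online term for every $K$. Its logarithmic factor depends on $K$. At $T=d^2$, for example, the regret is of order $\sqrt{dT}$ for $K=2$ and $\sqrt{dT}\log d$ for $K=d$.

Third, Han et al. ask whether adaptive batching can improve the dependence on $K$. We show that $K$ disappears from the batch term, and that adaptively chosen lengths improve neither term (Theorem 2). Theorem 3 treats the remaining horizons.

Our proofs use several earlier ideas.

- Splitting the data into independent layers is due to Auer (2002). Li et al. (2019) let the confidence level vary across layers, and our lower bound builds on their staged construction with growing contexts.
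- Counting pending actions in the design matrix appears in Desautels et al. (2014).
- Learning separately at each scale is a form of sequential chaining (Rakhlin et al., 2015). Our mistake-driven regression resembles the second-order perceptron of Cesa-Bianchi et al. (2005).
- Horizon-free $O(\sqrt d)$ bounds are known for online inverse optimization (Sakaue, 2026) and contextual search (Cosson et al., 2026), which have different feedback. We do not use those results.

## 2 Problem Formulation

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, $a\wedge b=\min\{a,b\}$, $a\vee b=\max\{a,b\}$, $a_+=a\vee0$ and $\|x\|_A^2=x^\top Ax$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive universal constants that may change between occurrences, and $f\asymp g$ means $cg\le f\le Cg$.

### 2.2 Sequential Batch Learning and Regret

Let $d,K\ge2$. Before play, an adversary fixes a parameter $\theta^\star$ and contexts $x_{t,a}$, for $t\in[T]$ and $a\in[K]$, all in the unit ball of $\mathbb R^d$. In round $t$ the learner sees $x_{t,1},\dots,x_{t,K}$ and picks an action $a_t$, possibly at random. The reward is $r_t=x_{t,a_t}^\top\theta^\star+\xi_t$, where the $\xi_t$ are independent, centered and $1$-sub-Gaussian.

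A grid $\mathcal T$ is a sequence $0=t_0<\dots<t_M=T$. Batch $m$ consists of the rounds in $(t_{m-1},t_m]$ and has length $B_m=t_m-t_{m-1}$. Its rewards are disclosed after round $t_m$. The regret is

$$
R_T=\sum_{t=1}^T\Big(\max_a x_{t,a}^\top\theta^\star-x_{t,a_t}^\top\theta^\star\Big).
$$

Let $\mathfrak R(\mathcal T)$ be the infimum, over policies on the known grid $\mathcal T$, of the worst-case value of $\mathbb ER_T$. Define

$$
\ell=d\wedge\log_2K,\qquad \tau=\frac T{d\ell}\wedge\frac{KT}{d^2},\qquad L=\log(e+\tau),
$$

$$
\Lambda=T\wedge\sqrt{dT\ell L},\qquad
\Gamma=\Gamma(\mathcal T)=\max_{I\subseteq[M],\,|I|\le d}\Big(\sum_{m\in I}B_m^2\Big)^{1/2}.
$$

If $T\ge d^2$, then $\ell L\le 2T/d$, so $\Lambda\asymp\sqrt{dT\ell L}$.

### 2.3 Intuition of Technical Results

To make the learner lose $\epsilon_m$ per round throughout batch $m$, the adversary can use a fresh direction in which $\theta^\star$ has size $\epsilon_m$. There are only $d$ directions, and $\sum_m\epsilon_m^2\le1$. The largest value of $\sum_mB_m\epsilon_m$ under these constraints is $\Gamma$.

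Confidence intervals do not exploit the second constraint, since they allow $\theta^\star$ to be large in each unexplored direction. Our learner eliminates actions using predictors that are sometimes wrong. It also samples enough to check these predictors once the batch ends. A batch full of errors then yields substantial progress toward $\theta^\star$, so such batches are rare.

With one predictor per scale, each scale could still cost $\Gamma$. To make the costs summable, a long batch uses only the coarse scales. A single gradient-descent predictor, shared by all long batches, makes the remaining choice.

## 3 Learning with Adversarial Contexts

### 3.1 Main Results

**Theorem 1.** *Let $d,K\ge2$ and let $\mathcal T$ be any grid.*

1. *There is an algorithm, using $O(TKd^2\log(2T))$ arithmetic operations, such that $\mathbb ER_T\le C(\Lambda+\Gamma(\mathcal T))$ on every instance.*
2. *Conversely, if $T\ge d^2/\sqrt K$, then $\mathfrak R(\mathcal T)\ge c(\Lambda+\Gamma(\mathcal T))$.*

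Thus a grid retains the fully online rate exactly when $\Gamma=O(\Lambda)$, whatever the order of its batches. For example, one batch of length $\sqrt{dT}$ among batches of length $\sqrt T$ costs only a constant factor, although $dB_{\max}=d\sqrt{dT}$.

The $d\wedge M$ longest batches have average length at least $T/M$. Hence $\Gamma\ge(T/M)\sqrt{d\wedge M}$, and the uniform grid attains this within a factor of two. This gives the sharp form of (1).

**Corollary 1.** *If $T\ge d^2/\sqrt K$ and $M\in[T]$, the minimax regret over all grids with $M$ batches is*

$$
\asymp\ \Lambda+\frac TM\sqrt{d\wedge M}.
$$

*For $T\ge d^2$, the number of batches necessary and sufficient for regret $O(\Lambda)$ is of order $\sqrt{T/(\ell L)}\wedge T/(d\ell L)$.*

### 3.2 A Sequential Batch Elimination Algorithm

Set

$$
\varepsilon=\sqrt{d\ell L/T}\vee(\Gamma/T),\qquad H=\varepsilon T.
$$

If $\varepsilon\ge1$, Statement 1 follows from $R_T\le2T$. So assume $\varepsilon<1$, in which case $H\le\Lambda+\Gamma$. For $j\ge1$ define

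$$
h_j=2^{3j/4},\qquad \delta_j=\varepsilon h_j,\qquad \Delta_j=\varepsilon2^j,\qquad b_j=H\,(d^{-1/2}\vee\delta_j).
$$

Let $J$ be the least $j$ with $\delta_j\ge1$. The algorithm has layers $J,J-1,\dots,1$, from coarse to fine. Layer $j$ estimates rewards to accuracy $\delta_j<2$, eliminates actions at scale $\Delta_j\ge\delta_j$, and serves only batches of length at most $b_j$.

Let $j(m)$ be the least $j\in[J]$ with $B_m\le b_j$. It exists because $B_m\le\Gamma\le H\le b_J$. Call batch $m$ *long* if $j(m)\ge2$, and *short* otherwise. A long batch has $B_m>H/\sqrt d$, so there are fewer than $d$ of them. Consequently

$$
\sum_{m\text{ long}}B_m^2\le H^2,\qquad\text{and}\qquad \delta_{j(m)}\le 2B_m/H\ \text{ for every long }m.\tag{2}
$$

Each layer has a sampler and a predictor. We drop the index $j$ while describing them.

**The sampler.** Put

$$
\gamma^2=\frac{\delta^2}{64(\ell+\log h)}\le1,\qquad \lambda=\ell\vee\frac d{Kh^2},
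$$

and start with $V=\lambda I$. The sampler is *offered* some of the rounds, each with a nonempty set $\mathcal A_t\subseteq[K]$. Let $V_t$ be its matrix just before round $t$.

- If $\max_{a\in\mathcal A_t}\|x_{t,a}\|_{V_t^{-1}}>\gamma$, the round is *wide*. The sampler *claims* it and plays a maximizer.
- Otherwise the round is *narrow*. With probability $h^{-2}$ the sampler claims it and plays a uniform action from $\mathcal A_t$. With the remaining probability it *passes*.

After a claim it adds $x_{t,a_t}x_{t,a_t}^\top$ to $V$ immediately. None of these steps needs a reward. When the batch ends, each passed round receives the *labels*

$$
y_{t,a}=x_{t,a}^\top V_t^{-1}\sum_{s<t\text{ claimed by this layer}}r_sx_{s,a_s},\qquad a\in\mathcal A_t.
$$

**The predictor.** This is a vector $w$, initially zero and constant within each batch. A passed round is a *miss* if some $a\in\mathcal A_t$ and sign $\sigma\in\{\pm1\}$ satisfy $\sigma(y_{t,a}-x_{t,a}^\top w)>3\Delta$.

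Suppose batch $m$ has $n_m\ge1$ misses. Choose one such pair $(a,\sigma)$ for each miss, and let $(\bar x_m,\bar y_m)$ be the average of the pairs $(\sigma x_{t,a},\sigma y_{t,a})$. Give this average the weight $\omega_m=n_m/b\le1$. The new $w$ minimizes

$$
\nu\|w\|_2^2+\sum_{m'\le m:\ n_{m'}\ge1}\omega_{m'}(\bar x_{m'}^\top w-\bar y_{m'})^2,\qquad \nu=1\wedge d\Delta^2.\tag{3}
$$

**Algorithm 1.** Initialize all layers and a shared vector $\bar w=0$. In each round $t$ of batch $m$:

1. Set $\mathcal A=[K]$.
2. For $j=J,J-1,\dots,j(m)$, offer the round to layer $j$ with $\mathcal A_t^j=\mathcal A$. If the layer claims it, play that action and end the round. Otherwise keep only those $a\in\mathcal A$ with $x_{t,a}^\top w_j\ge\max_{a'\in\mathcal A}x_{t,a'}^\top w_j-10\Delta_j$.
3. If no layer claims the round, play $\arg\max_{a\in\mathcal A}x_{t,a}^\top\bar w$.

At the end of batch $m$:

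4. Compute the labels and update each $w_j$ by (3).
5. If the batch is long, define for each of its unclaimed rounds
$$\phi_t(w)=\max_{a\in\mathcal A_t^{j(m)}}\big|x_{t,a}^\top w-y_{t,a}^{j(m)}\big|,$$
and replace $\bar w$ by $\bar w-H^{-1}\sum_t\nabla\phi_t(\bar w)$, where $\nabla$ denotes a subgradient.

There are $O(\log(2T))$ layers. With rank-one updates, each uses $O(Kd^2)$ operations per round, including its share of the work at the end of the batch.

### 3.3 Regret Analysis for the Upper Bound

Let $N_j$ be the number of rounds that layer $j$ claims. For the rounds it passes, define

$$
e_t^j=\max_{a\in\mathcal A_t^j}|y_{t,a}^j-x_{t,a}^\top\theta^\star|,\qquad
W_j=\delta_j^{-2}\sum_{t\text{ passed by }j}(e_t^j-\delta_j)_+^2.
$$

Layer $j$ *fails* in a round that it passes if $|x_{t,a}^\top(w_j-\theta^\star)|>5\Delta_j$ for some $a\in\mathcal A_t^j$. Let $F_j$ count its failures. The next two lemmas are proved in Appendix A.

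**Lemma 1.** $\ \mathbb E[N_j+W_j]\le CT\,h_j^{-2}(1+\log h_j)^2$.

**Lemma 2.** *Let $\nu_j=1\wedge d\Delta_j^2$ and $D_j=\Delta_j^{-2}\nu_j\log(e/\nu_j)$. On every sample path, $F_j\le7b_jD_j+2W_j$.*

*Proof of Theorem 1, Statement 1.* Suppose layer $j$ is offered a set containing an optimal action, and passes without failing. Then that action survives, and every survivor has regret at most $20\Delta_j$. We use this to bound three kinds of rounds.

**Rounds in which some layer claims or fails.** Let $j$ be the largest such layer. The action played lies in $\mathcal A_t^j$. If $j<J$, its regret is at most $20\Delta_{j+1}=40\Delta_j$. If $j=J$, its regret is at most $2\le40\Delta_J$. These rounds cost at most $40\sum_j\Delta_j(N_j+F_j)$.

**Other rounds of short batches.** The action survived layer 1, so its regret is at most $20\Delta_1=40\varepsilon$. These rounds cost at most $40H$.

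**Other rounds of long batches.** Write $e_t=e_t^{j(m)}=\phi_t(\theta^\star)$. An optimal action survives to step 3, so the regret of the round is at most

$$
2\max_{a\in\mathcal A_t^{j(m)}}|x_{t,a}^\top(\bar w-\theta^\star)|\le2\phi_t(\bar w)+2e_t.
$$

Each $\phi_t$ is convex and $1$-Lipschitz. As in Zinkevich (2003), step 5 changes $\|\bar w-\theta^\star\|_2^2$ by at most

$$
-\frac2H\sum_t\big(\phi_t(\bar w)-e_t\big)+\frac{B_m^2}{H^2}.
$$

Summing and using (2) gives $\sum_t(\phi_t(\bar w)-e_t)\le H$, where $t$ now ranges over all unclaimed rounds of long batches. Moreover $e\le2\delta+(e-\delta)_+^2/\delta$ for all $e\ge0$ and $\delta>0$. By (2) again, these rounds cost at most

$$
2H+4\sum_te_t\le2H+8\sum_{m\text{ long}}B_m\delta_{j(m)}+4\sum_j\delta_jW_j\le18H+4\sum_j\delta_jW_j.
$$

Adding the three contributions and applying Lemma 2,

$$
R_T\le58H+84\sum_j\Delta_j(N_j+W_j)+280\sum_j\Delta_jb_jD_j.\tag{4}
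$$

By Lemma 1, the first sum has expectation at most $CH\sum_j2^{-j/2}(1+j)^2\le CH$.

For the second sum, the layers with $\Delta_j\ge d^{-1/2}$ have $\Delta_jD_j=1/\Delta_j$, and these terms total at most $2\sqrt d$. The other layers have $\Delta_jD_j=d\Delta_j\log(e/(d\Delta_j^2))$, and these total at most $\sqrt d\sum_{i\ge0}2^{-i}(2i+3)=10\sqrt d$. Also $D_j\le\Delta_j^{-2}$ for every $j$. Therefore

$$
\sum_j\Delta_jb_jD_j\le\frac H{\sqrt d}\sum_j\Delta_jD_j+H\sum_j\frac{\delta_j}{\Delta_j}\le12H+H\sum_{j\ge1}2^{-j/4}\le CH.
$$

So (4) gives $\mathbb ER_T\le CH\le C(\Lambda+\Gamma)$. $\square$

### 3.4 Regret Analysis for the Lower Bound

We use standard Gaussian noise and draw the whole instance at random before play. If a construction has fewer than $K$ actions, we duplicate some of them.

The online term comes from many copies of an identification problem.

**Definition 1.** A *$(p,N,Q)$-code* is a family of unit vectors $v_1,\dots,v_N\in\mathbb R^p$, with pairwise inner products at most $1/2$, that has the following property. Let $U$ be uniform on $[N]$, and fix finitely many numbers $\alpha_t$ with $\sum_t\alpha_t^2\le Q$. Then any procedure that adaptively chooses indices $a_t$, and observes $\alpha_tv_{a_t}^\top v_U$ plus independent $\mathcal N(0,1)$ noise, guesses $U$ with probability at most $2/3$.

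**Lemma 3.** *(a) The set $\{\pm1\}$ is a $(1,2,1/9)$-code. For $p\ge2$, the standard basis is a $(p,p,p/9)$-code.*

*(b) For every power of two $q\ge16$, there is a $(q^2,q^3,q^2\log(q)/10)$-code.*

**Lemma 4.** *Take a $(p,N,Q)$-code with $Q\ge1/9$, and positive integers $k,g,S$ such that*

$$
N^k\le K,\qquad gkp<d,\qquad 4S\,81^S\,Q(gk)^2\le T.
$$

*Then every learner, even with immediate feedback, has expected regret at least $\frac k{24}\sqrt{gSQT}$ on some instance.*

Both lemmas are proved in Appendix B. The parameter $S$ is a number of stages, and it produces the factor $L$. A code of larger dimension uses less of the norm of $\theta^\star$ and so leaves room for more stages. This is why $L$ depends on $K$.

*Proof of Theorem 1, Statement 2.* We prove the bounds $\Gamma$ and $c\Lambda$ separately.

**The batch term.** We reweight the construction of Han et al. Let $I$ attain the maximum defining $\Gamma$. Assign each $m\in I$ its own coordinate, and set that coordinate of $\theta^\star$ to $\pm B_m/\Gamma$ with an independent fair sign. In batch $m$, offer the corresponding basis vector and its negative. All other contexts and coordinates are zero. Nothing observed before the batch ends depends on its sign. The expected regret is thus $\sum_{m\in I}B_m^2/\Gamma=\Gamma$.

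**The online term.** Let $C_0$ be a large universal constant, and first assume

$$
T\ge C_0d\ell\qquad\text{and}\qquad T\sqrt K\ge C_0d^2.\tag{5}
$$

Put $\rho=K^{3/5}\wedge(d/\ell)$. We claim that some code and integer $k\ge1$ satisfy

$$
N^k\le K,\qquad kp<d,\qquad kQ/p\ge c\ell,\qquad p^2/Q\ge c\rho.\tag{6}
$$

If $K<16^3$ or $d/\ell<64$, then $\rho\le C$. In this case use $\{\pm1\}$ with $k=\lfloor\log_2K\rfloor\wedge(d-1)\ge\ell/2$.

Otherwise $\ell=\log_2K$. Let $q\ge16$ be the largest power of two with $q^3\le K$ and $q^2/\log_2q\le d/\ell$. Use Lemma 3(b) with $k=\lfloor\ell/(3\log_2q)\rfloor\ge1$. Then $N^k\le K$, $kp\le d/3$ and $kQ/p\ge c\ell$. By maximality, either $8q^3>K$ or $4q^2/\log_2(2q)>d/\ell$. In both cases $p^2/Q=10q^2/\log q\ge c\rho$. This proves (6).

Take $g=\lfloor(d-1)/(kp)\rfloor$, so that $d/4\le gkp<d$. By (6), $Q(gk)^2\le d^2/(c\rho)$. Hence Lemma 4 applies whenever $4S\,81^S\le c\rho T/d^2$. With $z=T\sqrt K/d^2$, condition (5) gives

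$$
\frac{\rho T}{d^2}=(K^{1/10}z)\wedge\frac T{d\ell}\ \ge\ C_0\vee\tau^{1/5}.
$$

For $C_0$ large enough, there is therefore an admissible integer $S\ge1$ with $S\ge cL$. The regret is at least

$$
\tfrac1{24}\sqrt{(gkp)(kQ/p)\,ST}\ge c\sqrt{dT\ell L}.
$$

It remains to remove (5). If $T<4C_0$, the bound $\Gamma\ge1$ suffices. Otherwise, if (5) fails, let $d'\in[2,d)$ be the largest dimension for which it holds, with corresponding values $\ell'$ and $L'$. Padding with zeros gives the lower bound $c\sqrt{d'T\ell'L'}$. One condition in (5) fails at $d'+1$.

- If it is the first, then $d'\ell'\ge cT$, and the bound is at least $cT$.
- If it is the second, then $C_0(d'+1)^2>T\sqrt K\ge d^2$. Thus $d'\ge cd$, $\ell'\ge c\ell$ and $L'\ge L$.

In both cases the regret is at least $c\Lambda$. $\square$

## 4 Extensions and Generalizations

### 4.1 Adaptively Chosen Batch Lengths

Suppose that, as in Gao et al. (2019), the learner chooses the length of each batch just before it begins, using everything observed in earlier batches.

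**Theorem 2.** *If $T\ge d^2/\sqrt K$ and $M\in[T]$, the minimax regret with at most $M$ adaptively chosen batches is $\asymp\Lambda+(T/M)\sqrt{d\wedge M}$.*

*Proof.* The upper bound is Corollary 1, and the lower bound $c\Lambda$ holds even with immediate feedback. Let $d_0=d\wedge M$. If $T<2M$, then $(T/M)\sqrt{d_0}\le2\sqrt T\le2\Lambda$. So assume $T\ge2M$.

Form $2M$ consecutive windows of length $n=\lfloor T/(2M)\rfloor$. Mark each independently with probability $d_0/(4M)$. For $i\le d_0$, the $i$-th marked window offers the $i$-th basis vector and its negative. All other contexts are zero. The first $d_0$ coordinates of $\theta^\star$ are independent and uniform on $\{\pm d_0^{-1/2}\}$, and the rest are zero.

Call a window *uncut* if it lies within one batch. At least $M$ windows are uncut. Whether a window is uncut is decided before any of its contexts is shown, so this event is independent of its mark. The expected number of marked uncut windows is therefore at least $d_0/4$.

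If $X$ is the total number of marks, the expected number beyond the first $d_0$ is

$$
\mathbb E(X-d_0)_+\le\frac{\mathbb E[X(X-1)]}{2d_0}\le\frac{d_0}8.
$$

On average, then, at least $d_0/8$ uncut windows offer a fresh coordinate. The sign of that coordinate is independent of the past, so each such window costs $n/\sqrt{d_0}$ in conditional expectation. The total is at least $T\sqrt{d_0}/(32M)$. $\square$

### 4.2 High-Dimensional Contexts

The same grid functional governs horizons below the range of Theorem 1.

**Theorem 3.** *Let $T\le d^2$ and $\Psi=\min\{T,\sqrt{dT},K^{1/4}T^{3/4}\}$. For every grid,*

$$
c\,(\Psi+\Gamma)\le\mathfrak R(\mathcal T)\le C\,(\Psi\log K+\Gamma).
$$

For bounded $K$, Theorems 1 and 3 together determine the minimax regret up to constants for all $d\ge2$, all horizons and all grids.

*Proof.* Since $\tau\le K$, Theorem 1 gives the upper bound when $\Psi=T\wedge\sqrt{dT}$. In the remaining case, run Algorithm 1 with $\varepsilon=(K\ell/T)^{1/4}\vee(\Gamma/T)$ and with $\lambda=\gamma^{-2}$ in every layer. As before we may assume $\varepsilon<1$.

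We check that Lemma 1 still holds. No round is wide, and the noise bound (7) in Appendix A is unchanged. By (8), the bias contributes to $\mathbb EW$ at most

$$
\frac{4K\lambda h^2}{\delta^2}=\frac{256K(\ell+\log h)}{\varepsilon^4h^2}\le\frac{256\,T(1+\log h)}{h^2}.
$$

The rest of Section 3.3 uses only $H=\varepsilon T\ge\Gamma$. It yields regret at most $C((K\ell)^{1/4}T^{3/4}+\Gamma)$.

The lower bound $\Gamma\ge1$ holds for every horizon, so assume $T\ge36$. Apply Lemma 4 to the code of Lemma 3(a) with

$$
p=\min\{K,\,d-1,\,\lfloor T/36\rfloor\},\qquad k=S=1,\qquad g=\Big\lfloor\frac{d-1}p\wedge\sqrt{\frac T{36p}}\Big\rfloor\ge1.
$$

Then $gp\ge c\min\{d,\sqrt{KT},T\}$, and the regret is at least $\sqrt{gpT}/72\ge c\Psi$. $\square$

## 5 Conclusion

Under adversarial contexts, a batch schedule affects the order of the minimax regret only through the Euclidean norm of its $d$ largest batch lengths. Our bounds match up to universal constants for $T\ge d^2/\sqrt K$, which includes the whole range of horizons considered by Han et al. For shorter horizons, a factor of at most $O(\log K)$ in the online term remains undetermined.

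## Appendix A. Proofs of the Upper Bound Lemmas

### A.1 Proof of Lemma 1

**Independence.** Take independent copies $\xi_t^0,\dots,\xi_t^J$ of each $\xi_t$. Use $\xi_t^j$ if layer $j$ claims round $t$, and $\xi_t^0$ if no layer does. This choice is independent of the copies at time $t$, so the law of the process is unchanged.

By downward induction on $j$, the entire sequence of offers to layer $j$ is determined by the contexts and by the coins and noises of layers $J,\dots,j+1$. The vector $\bar w$ plays no part, because it affects only unclaimed rounds, whose rewards are never used.

Condition on the offers to layer $j$ and drop the index. The claimed rounds, their actions and the matrices $V_t$ now depend only on this layer's coins. They are therefore independent of its noise.

**Claims.** Each wide round multiplies $\det V$ by at least $1+\gamma^2$, and $\det(V/\lambda)\le(1+T/(d\lambda))^d$ at all times. We have $T/(d\lambda)\le h^2\tau$ and $\varepsilon^2\ge d\ell L/T$. The number of wide rounds is thus at most

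$$
\frac{2d}{\gamma^2}\log(1+h^2\tau)\le\frac{128\,d(\ell+\log h)(L+2\log h)}{\varepsilon^2h^2}\le\frac{256\,T(1+\log h)^2}{h^2}.
$$

The expected number of narrow claims is at most $T/h^2$.

**Noise.** Let $\zeta_t=\sum_s\xi_sx_{s,a_s}$, summed over the earlier claims of this layer. In a narrow round put

$$
Z_t=\max_{a\in\mathcal A_t}|x_{t,a}^\top V_t^{-1}\zeta_t|,\qquad
\beta_t=\max_{a\in\mathcal A_t}|\lambda x_{t,a}^\top V_t^{-1}\theta^\star|.
$$

A passed round is narrow and has $e_t\le Z_t+\beta_t$. Hence

$$
(e_t-\delta)_+^2\le2(Z_t-\delta/2)_+^2+2(\beta_t-\delta/2)_+^2.
$$

Given the coins, $v^\top V_t^{-1/2}\zeta_t$ is $1$-sub-Gaussian for every unit vector $v$. We claim that

$$
\mathbb P(Z_t>z)\le2\cdot5^\ell e^{-z^2/(8\gamma^2)}.
$$

If $\ell=\log_2K$, this is a union bound over the actions. If $\ell=d$, take a $\frac12$-net of the unit sphere with at most $5^d$ points, and apply a union bound over the net to $Z_t\le\gamma\|V_t^{-1/2}\zeta_t\|_2\le2\gamma\max_vv^\top V_t^{-1/2}\zeta_t$. Integrating the tail, and using $\delta^2/(32\gamma^2)=2(\ell+\log h)$,

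$$
\mathbb E(Z_t-\delta/2)_+^2\le16\gamma^2\,5^\ell e^{-\delta^2/(32\gamma^2)}\le\frac{\delta^2}{4h^2}.\tag{7}
$$

The noise therefore contributes at most $T/(2h^2)$ to $\mathbb EW$.

**Bias.** The nonnegative potential $\lambda^2\|\theta^\star\|_{V^{-1}}^2$ starts at no more than $\lambda$. By the Sherman–Morrison formula, a claim with context $x$ lowers it by

$$
\frac{(\lambda x^\top V^{-1}\theta^\star)^2}{1+\|x\|_{V^{-1}}^2}.
$$

In a narrow round the denominator is at most $2$, and the action attaining $\beta_t$ is claimed with probability at least $1/(Kh^2)$. It follows that

$$
\mathbb E\sum_{t\text{ narrow}}\beta_t^2\le2K\lambda h^2.\tag{8}
$$

If $\lambda=d/(Kh^2)$, the bias contributes at most $4d/\delta^2\le4T/h^2$ to $\mathbb EW$. If $\lambda=\ell$, then $\beta_t\le\gamma\sqrt\lambda\le\delta/8$, and it contributes nothing. $\square$

### A.2 Proof of Lemma 2

Drop the layer index and consider only batches that contain a miss. Define

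$$
A_m=\nu I+\sum_{m'<m}\omega_{m'}\bar x_{m'}\bar x_{m'}^\top,\qquad
\kappa_m=\omega_m\|\bar x_m\|_{A_m^{-1}}^2.
$$

Let $G$ be the number of these batches with $\kappa_m>1$. Let $\omega=\sum_m\omega_m$, so that there are $b\omega$ misses in all.

Let $w$ be the predictor used during batch $m$. Completing the square shows that the new term raises the minimum of (3) by

$$
\frac{\omega_m(\bar y_m-\bar x_m^\top w)^2}{1+\kappa_m}\ge\frac{9\Delta^2\omega_m}{1+\kappa_m}.
$$

Since $\omega_m\le1$, the final minimum is at least $\frac92\Delta^2(\omega-G)$.

On the other hand, Jensen's inequality and $\delta\le\Delta$ bound the final value of (3) at $\theta^\star$ by

$$
\nu+\frac1b\sum_{t\text{ a miss}}e_t^2\le\nu+2\Delta^2\omega+\frac{2\Delta^2W}b.
$$

Comparing the two bounds gives

$$
\omega\le\nu/\Delta^2+2G+W/b.\tag{9}
$$

If $\nu=1$, then every $\kappa_m\le1$, so $G=0$. Otherwise $\nu=d\Delta^2$. Starting from $\nu I$, add only the terms $\omega_m\bar x_m\bar x_m^\top$ with $\kappa_m>1$. Before each addition the matrix is dominated by $A_m$, so its determinant at least doubles. Bounding the determinant through the trace gives $2^G\le(1+G/(d\nu))^d$.

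With $z=G/d$, this implies $2^z\le(1+z)/\nu\le2^{1+z/2}/\nu$. Hence $G\le2d\log_2(2/\nu)\le3D$. In both cases, (9) shows that there are at most $7bD+W$ misses.

A failure that is not a miss has $e_t>2\Delta\ge2\delta$, so it contributes at least $1$ to $W$. Therefore $F\le7bD+2W$. $\square$

## Appendix B. Proofs of the Lower Bound Lemmas

### B.1 Proof of Lemma 3

Let $P_u$ be the law of the transcript, including the guess $\hat U$, when $U=u$. Let $P_0$ be its law when the observations are pure noise.

(a) Both families satisfy $\frac1N\sum_u(v_a^\top v_u)^2=1/p$ for every $a$. By the chain rule,

$$
\frac1N\sum_uD_{\rm KL}(P_0\|P_u)\le\frac Q{2p}=\frac1{18}.
$$

Pinsker's and Jensen's inequalities bound the success probability by $1/N+1/6\le2/3$.

(b) We use the vectors of DeVore (2007). For each polynomial of degree at most two over $\mathbb F_q$, take $q^{-1/2}$ times the indicator of its graph in $\mathbb F_q^2$. This gives $N=q^3$ unit vectors in dimension $p=q^2$. Two graphs share at most two points, so distinct vectors have inner product in $[0,2/q]$.

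Call $\sum_{t:a_t=u}\alpha_t^2$ the energy spent on $u$. Let $E_u$ be the event that $\hat U=u$ or that this energy exceeds $Q/p$. Fewer than $p$ indices can exceed that energy, so

$$
\frac1N\sum_uP_0(E_u)\le\frac pN=\frac1q.
$$

Define $P_u'$ like $P_u$, except that a query to $u$ returns pure noise whenever the energy spent on $u$ so far, including that query, exceeds $Q/p$. The two laws agree outside $E_u$, so $P_u'(E_u)=P_u(E_u)$.

Under $P_u'$, the squared means of the queries to $u$ total at most $Q/p$, and those of the other queries total at most $4Q/p$. Hence

$$
D_{\rm KL}(P_u'\|P_0)\le\frac{5Q}{2p}=\frac{\log q}4.
$$

Let $\pi=\frac1N\sum_uP_u(E_u)$. Apply the data-processing inequality to the event $E_U$ under the two joint laws of $U$ and the transcript. It gives $\pi\log q-\log2\le\frac14\log q$. Since $q\ge16$, the success probability is at most $\pi\le1/2$. $\square$

### B.2 Proof of Lemma 4

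**The parameter.** Reserve one *offset* coordinate. From the others form $gk$ disjoint *cells* of dimension $p$, arranged in $g$ groups of $k$ cells. For each cell $i$ and each $s\in[S]$, draw $U_{i,s}$ independently and uniformly from $[N]$.

Let $\theta^{(s)}$ equal $9^{-s}(gk)^{-1/2}v_{U_{i,s}}$ in each cell $i$ and zero elsewhere, so that $\|\theta^{(s)}\|_2=9^{-s}$. Let $\theta^\star$ be $\sum_s\theta^{(s)}$ with the offset coordinate set to $1/2$. Then $\|\theta^\star\|_2\le1$.

**The contexts.** Put $n=\lfloor T/(gS)\rfloor\ge T/(2gS)$ and $\eta=\sqrt{Q/(2n)}$. There are $S$ consecutive stages, and each devotes $n$ rounds to each group. Any remaining rounds have zero contexts.

In a round of stage $s$, an action $a$ assigns an index $a(i)\in[N]$ to each cell $i$ of the current group. This requires $N^k\le K$ actions. Let $\tilde x_a$ equal $\eta\,9^s\sqrt{gk}\,v_{a(i)}$ in each of those cells and zero elsewhere. By hypothesis,

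$$
\|\tilde x_a\|_2^2=\eta^2\,81^sgk^2\le\frac{S\,81^SQ(gk)^2}T\le\frac14.
$$

The context of $a$ is $\tilde x_a$ with the offset coordinate set to $-2\sum_{s'<s}\tilde x_a^\top\theta^{(s')}$. This coordinate has magnitude at most $1/8$, so the context lies in the unit ball. All contexts are fixed before play.

**The cost of a wrong index.** The offset cancels the earlier stages. The mean reward of $a$ in stage $s$ is therefore

$$
\eta\sum_i\sum_{s'\ge s}9^{s-s'}\,v_{a(i)}^\top v_{U_{i,s'}},\tag{10}
$$

where $i$ ranges over the current group. Compare $a$ with the action $i\mapsto U_{i,s}$. A cell where they agree contributes nothing to the difference. A cell where they disagree costs $a$ at least

$$
\eta\Big(\frac12-2\sum_{r\ge1}9^{-r}\Big)=\frac\eta4.
$$

**The probability of a wrong index.** Fix $i$ and $s$, and condition on all hidden indices other than $U_{i,s}$. Through the end of stage $s$, the contexts do not depend on $U_{i,s}$.

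By (10), the rewards depend on $U_{i,s}$ only in rounds devoted to the group of cell $i$. In stage $s'\le s$ they do so through the term $\eta\,9^{s'-s}v_{a(i)}^\top v_{U_{i,s}}$. All other terms are known and can be subtracted. The squared coefficients total at most $\frac{81}{80}n\eta^2\le Q$.

Definition 1 now applies, with the learner's current choice as the guess. In each round of stage $s$ devoted to this group, $a_t(i)\ne U_{i,s}$ with probability at least $1/3$. Summing over the $gSn$ rounds and the $k$ cells in each,

$$
\mathbb ER_T\ge\frac{gSn\,k\,\eta}{12}\ge\frac k{24}\sqrt{gSQT}.
$$

Some instance in the support of the prior attains at least this average. $\square$
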